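# A Short Proof for Robust Load Balancing with Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large database can keep each of its datasets on only a few servers, and must choose these servers from a forecast of the demand. Ahmadian, Esfandiari, Mirrokni and Peng showed that if the forecast has total variation error $\lambda$, then the best asymptotic approximation ratio for the maximum load is $1/(1-\lambda e^{-\lambda})$, and that the same algorithm can keep a constant ratio under small loads.

We give a short, self-contained proof of their theorem, including the lower bound. The main step counts the tuples of servers that a set of clients fails to reach. One application of Markov's inequality and one algebraic identity then give the sharp constant for sets of all sizes. The proof also needs weaker hypotheses than the original.

**Keywords:** load balancing, balls and bins, algorithms with predictions, expansion, factorial moments

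## 1. Introduction

A service that answers queries in real time must spread them evenly over its machines. In the *balls-into-bins* model, this is done by sampling a few machines afresh for each query and using the least loaded one (Azar et al., 1994). Fresh sampling is impossible when a query can run only where its data is stored. The designer must then settle two questions: where to store the data, and how to route the queries.

Ahmadian et al. (2023) answered both, with an optimal dependence on the quality of the demand forecast. Their algorithm is simple, but its analysis goes through a long case distinction. This paper gives a direct proof of their main theorem.

### 1.1 Models and motivations

There are $n$ clients, one per dataset, and $n$ servers. In the first stage, the algorithm sees an estimate $q$ of the demand and joins each client to at most $d$ servers. In the second stage, $T$ requests arrive independently from an unknown distribution $p$ on the clients, and each must be sent at once to a neighbor of its client.

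We compare the maximum load $\mathrm{ALG}_T$ with $T\cdot\mathrm{OPT}_p$, the load of the best fractional assignment on the best network for $p$. Section 2 has the definitions.

### 1.2 Our results

Write $\alpha_\lambda=1-\lambda e^{-\lambda}$. For $\lambda\in[0,1]$, this number lies in $[1-1/e,\,1]$.

**Theorem 1** *For every $c\ge1$ there is a constant $C$ such that the following holds for all $n\ge2$, $\epsilon\in(0,1]$ and $\lambda\in[0,1]$.*

*If $d\ge C\log n/\epsilon^2$, there is a randomized network construction and online algorithm, depending on neither $\lambda$ nor $\epsilon$, such that whenever $\mathrm{TV}(p,q)\le\lambda$, with probability at least $1-n^{-c}$,*

1. *$\mathrm{ALG}_T\le 256\,T\cdot\mathrm{OPT}_p+1$ for all $T$;*
2. *$\mathrm{ALG}_T\le(1/\alpha_\lambda+\epsilon)\,T\cdot\mathrm{OPT}_p$ for all $T\ge Cn\log n/\epsilon^2$.*

*Conversely, if $C/\epsilon\le d\le\epsilon^2n/C$, then*

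3. *there is an estimate $q$ such that every algorithm, for some $p$ with $\mathrm{TV}(p,q)\le\lambda$ and for each $T\ge1$, has maximum load greater than $(1/\alpha_\lambda-\epsilon)\,T\cdot\mathrm{OPT}_p$, both in expectation and with probability at least $\epsilon/4>1/n$. This holds even if the algorithm sees all requests at the start of the second stage.*

**Remark 2** *This contains Theorem 1 of Ahmadian et al. (2023), which assumes $d=\Omega(\log n/\epsilon^2+1/\epsilon^4)$ and, in Part 2, $T=\Omega(n^2\log n/\epsilon^2)$. Since $\mathrm{OPT}_p\ge1/n$, Part 1 is a constant approximation throughout their range $T=\Omega(n)$. Part 3 needs an upper bound on $d$, because $d=n$ allows the complete graph. Our range includes that of their formal lower bound (their Theorem 7), which is $\Omega(1/\epsilon)\le d\le O(\epsilon^2n/\log n)$.*

### 1.3 Related works

**Machine learned advice** The model and the theorem are due to Ahmadian et al. (2023), and we know of no other proof. We keep their plan of placing some edges according to the estimate and the rest at random, although our placement rule is simpler than theirs. We also keep their online rule. Our lower bound uses their hard instance and convexity argument, with a rounding step in place of their tail estimates.

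**Balls-into-bins** Godfrey (2008) proved constant maximum load for correlated but balanced choices of $\Omega(\log n)$ bins. Our Lemma 6 is a version of the argument that every client retains many empty neighbors, which goes back to that work and appears as Lemma 16 of Ahmadian et al. (2023). Some structure in the network is needed here. On general instances, neither the least loaded rule (Bansal et al., 2026) nor any other online rule (Ayvazo and Cohen, 2027) has a constant ratio.

Exponential potentials are standard in load balancing (Aspnes et al., 1997; Devanur et al., 2011; Peres et al., 2015). Bounds of the form $(1+\epsilon)\mathrm{OPT}+O(\log n/\epsilon)$ are known even for random arrival order (Gupta and Molinaro, 2016), so we claim no novelty for the method of Lemma 7. Deriving tail bounds from factorial moments is also a known technique (Schmidt et al., 1995). Our main contribution is to use it to obtain the entire network guarantee in one calculation.

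### 1.4 Technique overview

**Network construction** The original analysis proves a volumetric lemma and a negative association lemma, and then proves expansion separately in three ranges of set sizes. It extracts the ratio in six cases, according to the size of a set, its load, and whether it contains heavy clients.

We replace all of this by Theorem 3. A set $S$ of clients with a small neighborhood misses many tuples of $\delta n$ servers, and the expected number of missed tuples has an exact formula. Markov's inequality gives failure probability $e^{-\Omega(\delta^2d|S|)}$. This keeps decreasing even when $d|S|$ is far larger than $n$, so one union bound covers all sizes. Heavy and light clients need no separate treatment, because the inequality that starts the calculation holds for every client.

**Online load balancing** For small loads, the original proof selects servers of low "load score" and uses negative association again to show that every client has many of them. We bound the total score of a neighborhood instead, which takes one Chernoff bound. For large loads, integrating the expansion inequality over level sets bounds the growth of a potential. This replaces the flow characterization, the minimax theorem, the regret bound and Azuma's inequality.

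**Organization of the paper** Section 2 fixes notation. Section 3 treats the network and the lower bound, and Section 4 treats the online stage. Appendix A proves the two standard tail bounds that we use.

## 2. Preliminary

**Notation** Logarithms are natural, and $x^+=\max\{x,0\}$. Let $A$ be the set of clients and $B$ the set of servers, with $|A|=|B|=n$. We write $N(\cdot)$ for the neighborhood of a vertex or a set. For distributions $p,q$ on $A$, let $p(S)=\sum_{i\in S}p_i$ and $\mathrm{TV}(p,q)=\sum_i(p_i-q_i)^+$.

### 2.1 Problem formulation

**Network design** A bipartite graph on $A\cup B$ is *feasible* if all clients have degree at most $d$. A fractional assignment splits each mass $p_i$ among the servers of $N(i)$. Let $\mathrm{OPT}_p$ be the smallest maximum server load over all feasible graphs and fractional assignments. The total mass is shared by $n$ servers, and each $p_i$ by at most $d$, so

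$$\mathrm{OPT}_p\ \ge\ L_p:=\max\Big\{\frac1n,\ \max_{i\in A}\frac{p_i}{d}\Big\}.\tag{1}$$

**Online load balancing** The distribution $p$ is fixed independently of the algorithm's random choices, and requests have unit weight. We use the *$d$-choice algorithm*: a request at client $i$ goes to a least loaded server of $N(i)$, with ties broken uniformly at random.

If $d\ge n$, the complete graph gives $\mathrm{ALG}_T=\lceil T/n\rceil$, and Parts 1 and 2 of Theorem 1 are immediate. We assume $d<n$ from now on.

## 3. Network design

The network has the following expansion property.

**Theorem 3** *Let $\delta\in(0,1/2]$ be such that $\delta n$ is an integer. With probability at least $1-2ne^{2-\delta^2d}$, the graph built by Algorithm 1 satisfies*

$$(\alpha_\lambda-2\delta)\,p(S)\ \le\ L_p\,|N(S)|\tag{2}$$

*for all $S\subseteq A$, all $\lambda\in[0,1]$, and all $p$ with $\mathrm{TV}(p,q)\le\lambda$.*

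### 3.1 Algorithm

> **Algorithm 1** Reserve and draw
>
> For each client $i$:
> 1. Join $i$ to $k_i=\min\{d,\lfloor nq_i\rfloor\}$ servers that have not yet been reserved, and call them *reserved* by $i$.
> 2. Make $d-k_i$ independent uniform *draws* from all of $B$, with replacement, and join $i$ to the servers drawn.

Step 1 is always possible because $\sum_ik_i\le n$. The resulting graph is feasible.

### 3.2 Analysis

**Proof** [Proof of Theorem 3] Fix $p$, $\lambda$ and a set $S$ of size $s\ge1$. Put

$$a=\frac1n\sum_{i\in S}k_i,\qquad w=(1-\delta)\frac{p(S)}{nL_p},\qquad b=w-a,\qquad y=(\alpha_\lambda-\delta)w.$$

Thus $a$ is the fraction of servers reserved by $S$, $w$ is its slightly discounted demand, and $b$ is the shortfall. Since $(\alpha_\lambda-\delta)(1-\delta)\ge\alpha_\lambda-2\delta$, inequality (2) holds whenever $|N(S)|\ge yn$. We will show that

$$\Pr\big[|N(S)|<yn\big]\le e^{(2-\delta^2d)s}.\tag{3}$$

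By the definition of $L_p$, every client satisfies

$$p_i/L_p\ \le\ \min\{d,np_i\}\ \le\ k_i+1+n(p_i-q_i)^+.$$

Summing over $S$ gives

$$w\le1-\delta,\qquad wn\le(1-\delta)ds,\qquad b\le\lambda+s/n.\tag{4}$$

We always have $|N(S)|\ge an$, so we may assume $a<y$. Then $0<b\le w$. Also $y\le(1-\delta)^2$, so $1-\delta-y\ge\delta/2$.

*Counting missed tuples.* Let $u=\delta n$, and let $Z$ be the number of ordered $u$-tuples of distinct servers outside $N(S)$. A tuple is counted exactly when it avoids the $an$ servers reserved by $S$ and the $ds-an$ draws made by $S$. Hence

$$\mathbb E[Z]=(1-\delta)^{ds-an}\prod_{t=0}^{u-1}\big((1-a)n-t\big).$$

If $|N(S)|<yn$, then $Z\ge\prod_{t=0}^{u-1}((1-y)n-t)>0$. The ratio of corresponding factors in these two products increases with $t$, so it is at most its value at $t=u$. Moreover, $ds-an\ge\delta ds+bn$ by (4). Markov's inequality and $1-\delta\le e^{-\delta}$ therefore give

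$$\Pr\big[|N(S)|<yn\big]\ \le\ e^{-\delta^2ds}\left(\frac{(1-\delta-a)\,e^{-b}}{1-\delta-y}\right)^{u}.\tag{5}$$

*The constant.* On $[0,1]$, the derivative of $xe^{-x}$ lies between $0$ and $1$. So (4) implies $be^{-b}\le\lambda e^{-\lambda}+s/n$. Using also $(1+b)e^{-b}\le1$ and $b\le w\le1-\delta$, we obtain

$$\begin{aligned}
(1-\delta-a)e^{-b}&=(1-\delta-w)(1+b)e^{-b}+w\,be^{-b}+\delta\,be^{-b}\\
&\le(1-\delta-w)+\big(w\lambda e^{-\lambda}+s/n\big)+\delta w\\
&=1-\delta-y+s/n.
\end{aligned}$$

The fraction in (5) is thus at most $1+2s/u$, and its $u$-th power is at most $e^{2s}$. This proves (3).

*The union bound.* For fixed $S$, the events $\{|N(S)|<yn\}$ arising from different $p$ and $\lambda$ are nested, so their union also obeys (3). The total failure probability is at most $\sum_{s\ge1}(ne^{2-\delta^2d})^s$. This is at most $2ne^{2-\delta^2d}$ whenever the latter is below $1$. ∎

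### 3.3 Lower bound

**Proof** [Proof of Theorem 1, Part 3] Let $m=\lfloor n/d\rfloor$ and $r=\lfloor\lambda m\rfloor$. Let $q$ be uniform on a set $Q$ of $m$ clients. Call a set $S$ *admissible* if it has $m-r$ clients in $Q$ and $r$ clients outside $Q$.

Let $p$ be uniform on an admissible set $S$. Then $\mathrm{TV}(p,q)=r/m\le\lambda$. Giving the clients of $S$ disjoint sets of $d$ servers shows that $\mathrm{OPT}_p\le1/(md)\le1/(n-d)$. Every assignment, online or not, puts all requests in $N(S)$. Hence the ratio $R$ of its maximum load to $T\cdot\mathrm{OPT}_p$ satisfies

$$1/R\le|N(S)|/(n-d).\tag{6}$$

Fix any feasible graph. Form a random set $S_0$ by including each client of $Q$ with probability $1-\lambda$ and each other client with probability $\lambda/d$, independently. Suppose server $j$ has $z_j$ neighbors in $Q$ and $x_j$ outside $Q$, so that $\sum_jz_j\le n$ and $\sum_jx_j\le dn$. For $\lambda>0$, the AM–GM inequality shows that the expected fraction of servers outside $N(S_0)$ is

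$$\frac1n\sum_j\lambda^{z_j}\Big(1-\frac\lambda d\Big)^{x_j}\ \ge\ \lambda\Big(1-\frac\lambda d\Big)^d\ \ge\ \lambda e^{-\lambda}-\frac1d.$$

The last step uses $e^\lambda(1-\lambda/d)^d\ge(1-\lambda^2/d^2)^d\ge1-1/d$. Therefore $\mathbb E|N(S_0)|\le(\alpha_\lambda+1/d)n$, and this is trivially true for $\lambda=0$ as well.

Turn $S_0$ into an admissible set $S$ by a fixed rule that adds and deletes as few clients as possible. The counts $|S_0\cap Q|$ and $|S_0\setminus Q|$ have means at least $m-r-1$ and $r-m/d$, and each has variance at most $n/d$. So the expected number of added clients is at most $1+m/d+2\sqrt{n/d}$. Each brings at most $d$ neighbors. For large $C$, it follows that

$$\frac{\mathbb E|N(S)|}{n-d}\ \le\ \frac{n}{n-d}\Big(\alpha_\lambda+\frac2d+3\sqrt{\frac dn}\Big)\ \le\ \alpha_\lambda+\frac\epsilon8\ \le\ \frac1\rho,\qquad\text{where }\rho=\frac1{\alpha_\lambda}-\frac\epsilon2.$$

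The distribution of $S$ does not depend on the graph. By averaging and (6), every randomized construction has a fixed admissible $S$ for which $\mathbb E[1/R]\le1/\rho$ for every $T$. Jensen's inequality gives $\mathbb E[R]\ge\rho$. Markov's inequality and $\rho<2$ give $\Pr[R\le\rho-\epsilon/2]\le1-\epsilon/(2\rho)\le1-\epsilon/4$. ∎

## 4. Online load balancing

Fix $p$ with $\mathrm{TV}(p,q)\le\lambda$, and write $L=L_p$ and $\alpha=\alpha_\lambda$.

**Theorem 4** *Let $d\ge128$ and $\gamma\in(0,1)$, and let $\delta\in(0,1/20]$ be such that $\delta n$ is an integer. Run the $d$-choice algorithm on the graph of Algorithm 1. Except with probability $2ne^{2-\delta^2d}+2n^3e^{-d/24}+\gamma$,*

- *$\mathrm{ALG}_T\le256\,TL+1$ for all $T\le n^2$;*
- *$\mathrm{ALG}_T\le(1+\delta)\Big(\dfrac{TL}{\alpha-2\delta}+\dfrac{\log(n/\gamma)}{\delta}\Big)$ for all $T$.*

### 4.1 The small load regime

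**Bounds at initialization** The probability that a request is able to use server $j$ is $p(N(j))$. We bound the sum of these probabilities over each neighborhood.

**Lemma 5** *With probability at least $1-ne^{-d/3}$, every client $i$ satisfies*

$$\sum_{j\in N(i)}p(N(j))\le4d^2L.\tag{7}$$

**Proof** Fix $i$ and condition on its draws. Give each edge and each draw of a client $i'$ the weight $p_{i'}/(dL)\le1$. We must show that the edges entering $N(i)$ have total weight at most $4d$.

At most $d$ of these edges belong to $i$. At most $d$ come from reservations, since no server is reserved twice. The rest come from the draws of other clients. These draws are independent, and the expected weight of those landing in $N(i)$ is at most

$$\sum_{i'}d\cdot\frac dn\cdot\frac{p_{i'}}{dL}=\frac d{nL}\le d.$$

By the Chernoff bound (Lemma 8), this weight exceeds $2d$ with probability at most $e^{-d/3}$. A union bound over $i$ finishes the proof. ∎

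**Bounds during the process** Divide the requests into *phases* of length $\tau=\lfloor1/(128L)\rfloor$. Since $L\le1/d\le1/128$, we have $\tau\ge\max\{1,\,1/(256L)\}$.

**Lemma 6** *Fix a graph in which every client $i$ satisfies (7) and $|N(i)|\ge d/2$. From any initial loads, a phase raises the maximum load by at most one, except with probability $ne^{-d/24}$.*

**Proof** Let $h$ be the initial maximum load. Call a server *full* if its load exceeds $h$. Call a state *safe* if every client has fewer than $d/4$ full neighbors. In a safe state, every client has more than $d/4$ neighbors that are not full, so no request is sent to a full server. It therefore suffices to show that the state stays safe.

A request can make a server full only if the least load among its client's neighbors is exactly $h$. In that case all the neighbors that are not full are tied. So, from a safe state, the next request makes server $j$ full with probability at most $(4/d)\,p(N(j))$.

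Fix a client $i$. Let $X_t$ indicate that request $t$ of the phase arrives in a safe state and makes a server of $N(i)$ full. By (7), the expectation of $X_t$ given the past is at most $16dL$. As $16dL\tau\le d/8$, Lemma 8 gives $\Pr[\sum_tX_t\ge d/4]\le e^{-d/24}$. If the state ever becomes unsafe, then $\sum_tX_t\ge d/4$ for some client. A union bound over the clients completes the proof. ∎

### 4.2 The large load regime

**Lemma 7** *Fix a graph with $p(S)\le M|N(S)|$ for all $S\subseteq A$. With probability at least $1-\gamma$, for all $T$,*

$$\mathrm{ALG}_T\le(1+\delta)\Big(MT+\frac{\log(n/\gamma)}\delta\Big).$$

**Proof** Give a server $j$ with load $\ell_j$ the value $v_j=(1+\delta)^{\ell_j}$, and let $\Phi_T=\sum_jv_j$ after $T$ requests. A request at client $i$ increases the potential by $\delta\min_{j\in N(i)}v_j$. Let $S_\theta$ be the set of clients all of whose neighbors have value greater than $\theta$. Then

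$$\sum_ip_i\min_{j\in N(i)}v_j=\int_0^\infty p(S_\theta)\,d\theta\ \le\ M\int_0^\infty\big|\{j:v_j>\theta\}\big|\,d\theta=M\Phi_T.$$

Hence $e^{-\delta MT}\Phi_T$ is a nonnegative supermartingale that starts at $n$. By Lemma 9, with probability at least $1-\gamma$ it never reaches $n/\gamma$. In that event, $(1+\delta)^{\mathrm{ALG}_T}\le e^{\delta MT}n/\gamma$ for all $T$. Take logarithms and use $\log(1+\delta)\ge\delta/(1+\delta)$. ∎

**Proof** [Proof of Theorem 4] Suppose the graph satisfies the conclusions of Theorem 3 and Lemma 5. Applying (2) to the point mass at a client $i$, with error bound $1$ and $S=\{i\}$, gives $|N(i)|\ge(1-1/e-2\delta)d\ge d/2$.

Lemma 6 therefore applies to each of the first $n^2$ phases. Except with probability $n^3e^{-d/24}$, it gives $\mathrm{ALG}_T\le\lceil T/\tau\rceil\le256\,TL+1$ for all $T\le n^2$. The second claim is Lemma 7 with $M=L/(\alpha-2\delta)$, as allowed by (2). Adding the failure probabilities completes the proof. ∎

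**Proof** [Proof of Theorem 1, Parts 1 and 2] Take $\delta=\lfloor\epsilon n/20\rfloor/n$ and $\gamma=n^{-c-1}$. Since $n>d\ge C\log n/\epsilon^2$, for large $C$ we have $d\ge128$ and $\epsilon/40\le\delta\le\epsilon/20$, and Theorem 4 fails with probability at most $n^{-c}$.

As $\alpha\ge0.6$ and $\alpha-2\delta\ge0.5$,

$$\frac{1+\delta}{\alpha-2\delta}-\frac1\alpha=\frac{\delta(\alpha+2)}{\alpha(\alpha-2\delta)}\le10\delta\le\frac\epsilon2.$$

The additive term in the second bound of Theorem 4 is at most $42(c+3)\log n/\epsilon$. If $C\ge84(c+3)$ and $T\ge Cn\log n/\epsilon^2$, this is at most $\epsilon T/(2n)\le\epsilon TL/2$. Together with (1), this proves Part 2.

For $T\le n^2$, Part 1 follows from the first bound of Theorem 4 and (1). For $T>n^2$ it follows from Part 2, because $n^2>nd\ge Cn\log n/\epsilon^2$. ∎

## 5. Conclusion

The upper bounds rest on two properties of the network. The expansion inequality (2) gives the sharp ratio, and the overlap inequality (7) controls small loads. The first holds for all demand distributions at once, so Part 2 of Theorem 1 remains true if $p$ is chosen after the network is revealed. We have not optimized the constants. It would be interesting to know whether the $d$-choice algorithm already reaches the ratio $1/\alpha_\lambda+\epsilon$ after $O_\epsilon(n)$ requests.

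## Appendix A. Probabilistic tools

**Lemma 8 (Chernoff bound)** *Let $X_1,\dots,X_k\in[0,1]$ satisfy $\mathbb E[X_t\mid X_1,\dots,X_{t-1}]\le\mu_t$ for constants $\mu_t$ with $\sum_t\mu_t\le\mu$. Then $\Pr[\sum_tX_t\ge2\mu]\le e^{-\mu/3}$.*

**Proof** Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E[2^{\sum_tX_t}]\le\prod_t(1+\mu_t)\le e^\mu$. Markov's inequality bounds the probability by $(e/4)^\mu\le e^{-\mu/3}$. ∎

**Lemma 9 (Ville's inequality)** *A nonnegative supermartingale that starts at $x$ ever reaches $\theta>0$ with probability at most $x/\theta$.*

**Proof** Stop the process when it first reaches $\theta$. Apply Markov's inequality to the stopped process at time $T$, and let $T\to\infty$. ∎
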